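# A Sharp Contraction Bound for Tree-Based Sparsification of Independent Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The gTop-$k$ scheme reduces communication in distributed stochastic gradient descent (SGD) by merging the vectors of $P$ workers along a binary tree and keeping $k$ of the $d$ coordinates after each merge. Its convergence analysis assumes that the result captures at least as much of the sum as $k$ random coordinates would. One might expect much more, since the exact top-$k$ entries of a Gaussian sum capture about $2\ln(d/k)$ times as much. In this paper, we study all one-pass merge rules that send $k$-sparse messages and commute with sign changes of the coordinates. For independent standard Gaussian inputs with $2\le d/k\le P$ and $k\ge(\log_2P)^3$, we prove that the best possible gain over random-$k$ is

$$1+\sqrt{\frac{8}{9\pi\log_2P}}+O\big((\log P)^{-3/5}\big).$$

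It is attained by thresholding inside a shared set of slightly more than $k$ coordinates. The upper bound extends to independent sign-symmetric inputs under a fourth-moment condition. We also show that a rule in this class that is at least as good as random-$k$ on every input has gain exactly one on Gaussian inputs. The results concern a single aggregation. They limit the contraction factor available to a convergence proof, and they are not lower bounds on the number of iterations.

## 1 Introduction

Sparsified synchronous SGD trains a model $v_t\in\mathbb R^d$ on $P$ workers while exchanging few coordinates per iteration. Worker $p$ adds its stochastic gradient $\nabla_t^p$, scaled by the step size $\alpha$, to a residual $\epsilon^p_{t-1}$ of values that have not yet been applied. An aggregation operator $\mathcal A$ then produces the update:

$$x_t^p=\epsilon^p_{t-1}+\alpha\nabla^p_t,\qquad v_t=v_{t-1}-\frac1P\mathcal A(x_t^1,\dots,x_t^P).\tag{1}$$

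Let $\mathrm{TopK}$ keep the $k$ entries of largest magnitude and set the others to zero. In gTop-$k$ [Shi *et al.*, 2019a], the workers are the leaves of a complete binary tree, and every node applies $\mathrm{TopK}$ to the sum of its inputs. This brings the communication cost down to $O(k\log P)$.

The accuracy of an operator can be measured against random selection. Write $S=\sum_px^p$ for the exact sum, $m$ for the output of $\mathcal A$, and $c=d/k$ for the compression ratio. We define the *gain* $\Gamma$ by

$$\mathbb E\|S-m\|^2=\Big(1-\frac{\Gamma}{c}\Big)\mathbb E\|S\|^2.\tag{2}$$

Keeping $k$ random coordinates of $S$ gives $\Gamma=1$. Assumption 1 of [Shi *et al.*, 2019b] states that gTop-$k$ has $\Gamma\ge1$. That paper checks the assumption with four workers and derives from it the rate $O(1/\sqrt{BT}+c^3/T)$ for $T$ iterations with total batch size $B$.

The assumption credits selection by magnitude with no advantage, so it appears to leave room for improvement. On Gaussian inputs, $\mathrm{TopK}(S)$ has gain $(2+o(1))\ln c$ as $c\to\infty$. A tree operator with that gain would have an effective compression ratio of about $c/(2\ln c)$. We ask how much of this gain can be reached if every merge in the tree may be redesigned.

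Our contributions are as follows. They concern one-pass rules with $k$-sparse messages that commute with coordinate sign changes. Throughout, $\kappa=\sqrt{8/(9\pi)}\approx0.53$.

- For independent, sign-symmetric inputs of unit variance, every rule on the complete binary tree has $\Gamma\le1+\kappa n^{-1/2}+O(n^{-3/5})$. Here $n=\log_2P-\lceil\log_2K\rceil\ge1$, and $K$ is a fourth-moment parameter, which is $O(\log^2(2c))$ for Gaussian inputs (Theorem 1).
- For Gaussian inputs with $2\le c\le P$ and $k\ge(\log_2P)^3$, we give a rule that matches this bound, including the constant $\kappa$ (Theorem 2 and Corollary 1).
- If a rule is at least as good as random-$k$ on every input, then a worker with no zero entries sends its largest entry exactly as often as its smallest (Proposition 1).
- For Gaussian inputs with $c$ fixed and $P\to\infty$, the gain is at most $1+o(1)$ on a chain and at most about $2.11$ on a star (Section 5).

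## 2 Related Work

Convergence proofs for sparsified SGD usually rest on a contraction inequality such as (2) [Stich *et al.*, 2018; Stich and Karimireddy, 2020]. For a single vector, top-$k$ contracts better than random-$k$ under distributional assumptions [Shi *et al.*, 2019c; Beznosikov *et al.*, 2020]. For several workers, two-worker examples show that the sum of local top-$k$ vectors need not contract at all [Alistarh *et al.*, 2018; Chen *et al.*, 2025]. Proposition 1 starts from the cancelling inputs used in those examples and applies to a whole class of rules.

Several schemes keep the aggregate sparse. O$k$-Top$k$ applies $\mathrm{TopK}$ at the workers and once more to their sum, and its analysis assumes that the result is close to the exact top-$k$ vector [Li and Hoefler, 2022]. Mukherjee *et al.* [2024] sparsify at every hop of a chain and note that $\mathrm{TopK}$ minimizes the error of each individual hop. Our construction combines two known ingredients, a shared mask [Chen *et al.*, 2020; Ozfatura *et al.*, 2021] and a hard threshold [Sahu *et al.*, 2021]. Random and top selection are also combined, in the opposite order, in [Barnes *et al.*, 2020].

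The closest lower bounds count bits. Su and El Gamal [2010] and Yang *et al.* [2016] study the rate needed to sum Gaussian vectors in a network. The latter show that distortions add along a tree, and their bounds are tight as the distortion tends to zero. Lemma 1(b) is the analogue of their additivity property. Fan *et al.* [2026] study the bits needed to aggregate inputs that are already sparse.

Our problem differs from these in two ways. The constraint is on the support of each message, and most of the sum may be lost. We are not aware of an earlier result that determines the best contraction over sparse merge rules.

## 3 The Algorithms of Tree-Based Aggregation

We first specify the class of operators. Consider a rooted tree with $P$ leaves. The input of leaf $p$ is $x^p$, and the inputs of an internal node are the messages of its children.

**Definition 1.** *A merge rule assigns to each node $u$ a measurable map $\Phi_u$ from its inputs to a message $m_u\in\mathbb R^d$. The maps may depend on a common random seed that is independent of the data. For every seed:*

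*(R1) every message has at most $k$ non-zero entries;*

*(R2) $\Phi_u(s\odot a_1,\dots,s\odot a_r)=s\odot\Phi_u(a_1,\dots,a_r)$ for all $s\in\{-1,1\}^d$.*

*The output $m$ is the message of the root.*

The class contains gTop-$k$, with the signed merge of [Shi *et al.*, 2019a] and ties broken by index. It also contains shared random-$k$, as well as thresholding, sampling by magnitude and rescaling within the budget $k$. Different nodes may use different maps, and the maps may be tuned to the input distribution. We call a rule a *selection rule* if each node only sets some entries of the sum of its inputs to zero.

Some condition like (R2) is needed, because otherwise one real number could encode a whole vector. The definition excludes methods that send linear sketches [Ivkin *et al.*, 2019; Chen *et al.*, 2025] or first broadcast a mask computed from the data [Chen *et al.*, 2020].

Algorithm 1 shows the selection rule that attains our bound. Leaves have height $0$.

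**Algorithm 1** Pooled thresholding at a node of height $j$

```
Input: the node's input vectors, a shared pool I of coordinates, a threshold θ
y = sum of the input vectors;
Set y_i = 0 for every i outside I;
Set y_i = 0 for every i with |y_i| ≤ 2^(j/2) θ;
Send TopK(y);    // with high probability, this changes nothing
```

The design comes from a heuristic calculation. Dropping the smallest fraction $q$ of the entries of a Gaussian vector loses a fraction of about $\pi q^3/6$ of its squared norm. A pool of about $(1+q)k$ coordinates therefore fits the budget, and its gain after $D$ levels should be about $1+q-\pi Dq^3/6$. The maximum over $q$ is $1+\kappa/\sqrt D$. Section 4 proves that this value is asymptotically attained and optimal.

## 4 Contraction Analysis

### 4.1 Notations and Assumptions

We write $Z$ for a standard Gaussian variable. The letter $C$ and the $O(\cdot)$ notation denote absolute constants. The Wasserstein distance $W_2$ between two laws is the smallest value of $(\mathbb E(U-V)^2)^{1/2}$ over their couplings $(U,V)$.

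**Assumption A.** *The vectors $x^1,\dots,x^P$ are independent. Each $x^p$ has the same law as $s\odot x^p$ for every $s\in\{-1,1\}^d$, each entry has variance one, and*

$$K:=\max_p\frac1k\,\mathbb E\|\mathrm{TopK}(x^p)\|_4^4<\infty.$$

The workers may have different laws, and the coordinates of one worker may be dependent. We always have $K\ge1$.

By *Gaussian inputs* we mean independent $\mathcal N(0,I_d)$ vectors. For these, take $t^2=4\ln(2c)$. The Cauchy–Schwarz inequality and $\Pr(|Z|>t)\le e^{-t^2/2}$ give

$$K\le t^4+c\,\mathbb E[Z^4;|Z|>t]\le16\ln^2(2c)+6.\tag{3}$$

The gain of a randomized rule is the average of its gains over the seeds. We therefore fix the seed when proving upper bounds.

A *site* is a pair $(u,i)$ of a node and a coordinate, and we usually suppress $i$. Let $b_u$ be the indicator that the $i^{th}$ entry of $m_u$ is non-zero. Define

$$z_u=b_uy_u,\qquad y_u=\begin{cases}x_i^p,&u\text{ is leaf }p,\\ \sum_{w\text{ child of }u}z_w,&\text{otherwise.}\end{cases}\tag{4}$$

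Thus $z_u$ sums the inputs of those leaves from which coordinate $i$ is present in every message up to $u$. For a selection rule, $z_u$ is the $i^{th}$ entry of $m_u$.

On the complete binary tree with $P=2^D$, we attach the following numbers to a site of height $j$:

$$\beta=\mathbb E b_u,\qquad q=1-\beta,\qquad e=2^{-j}\mathbb Ez_u^2,\qquad \bar e=2^{-j}\mathbb Ey_u^2,$$

$$\mu=4^{-j}\mathbb Ez_u^4,\qquad g=W_2\big(2^{-j/2}z_u,\mathcal N(0,e)\big)^2.$$

We call $e$ the *energy* of the site. Primes, as in $e'$ and $e''$, refer to its two children. For a function $\xi$ of the sites, let

$$\langle\xi\rangle_j=\frac{1}{k\,2^{D-j}}\sum_{\text{sites of height }j}\xi,$$

and put $E_j=\langle e\rangle_j$, $F_j=\langle\mu\rangle_j$ and $G_j=\langle g\rangle_j$. Condition (R1) gives $\langle\beta\rangle_j\le1$.

The proof of the upper bound has three parts. 1) The gain is at most $E_D$. 2) If little energy is lost over several consecutive levels, the partial sums are nearly Gaussian. 3) A nearly Gaussian entry can be omitted with probability $q$ only at a cost of order $q^3$, and this cost is paid again at each level.

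### 4.2 Main Results

Assumption A is in force throughout. The first lemma holds on any tree.

**Lemma 1.** *Fix a coordinate $i$.*

*(a) Each $z_u$ is symmetric, and variables in disjoint subtrees are independent.*

*(b) Let $Y$ be the sum of $x_i^p$ over the leaves below $u$, or the sum of $z_w$ over a set of descendants that meets every path from a leaf to $u$ exactly once. Then $\mathbb E(Y-z_u)^2=\mathbb EY^2-\mathbb Ez_u^2$.*

*(c) Summing over coordinates, $\Gamma\le\frac1{kP}\sum_i\mathbb Ez_{\mathrm{root},i}^2$, with equality for selection rules.*

*Proof.* Change the sign of coordinate $i$ at all leaves below a node $w$. This preserves the joint law of the inputs. By (R2), it changes the sign of coordinate $i$ in every message of that subtree and leaves the other coordinates as they are. Hence it preserves the indicators $b$ in the subtree and negates $y_w$ and $z_w$. This proves symmetry. Independence follows from that of the inputs.

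The event $\{b_w=0\}$ is invariant under this sign change. On this event neither $m_w$ nor $z_w=0$ changes, so $(m_u,z_u)$ does not change for $u=w$ or for any ancestor $u$ of $w$. Therefore

$$\mathbb E[(1-b_w)y_w\mid m_u,z_u]=0.$$

By (4), $Y-z_u$ telescopes into a sum of terms $(1-b_w)y_w$ with $w$ in the subtree of $u$. Thus $\mathbb E[Y-z_u\mid m_u,z_u]=0$, which gives (b). At the root it also gives

$$\mathbb E(S_i-m_i)^2=P-\mathbb Ez_{\mathrm{root},i}^2+\mathbb E(z_{\mathrm{root},i}-m_i)^2.$$

Summing over $i$ and using (2) proves (c). □

The remaining results of this subsection concern the complete binary tree. By Lemma 1, $\bar e=(e'+e'')/2$ at internal sites, and

$$0\le e\le\bar e\le1,\qquad \Gamma\le E_D\le E_{D-1}\le\dots\le E_0.$$

**Lemma 2.** *For every height $j$, we have $E_j\le\sqrt{F_j}\le4+\sqrt{K2^{-j}}$. In particular, $\Gamma\le4+\sqrt{K/P}$.*

*Proof.* The Cauchy–Schwarz inequality gives $e\le\sqrt{\beta\mu}$, and a second application gives $E_j\le\sqrt{F_j}$. By (R1), $F_0\le K$. Independence and symmetry give

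$$\mu\le\tfrac14(\mu'+\mu'')+\tfrac32e'e''.\tag{5}$$

Since $e'e''\le(e'+e'')/2$, we obtain

$$F_j\le\tfrac12F_{j-1}+\tfrac32\sqrt{F_{j-1}}\le\tfrac12\big(\sqrt{F_{j-1}}+\tfrac32\big)^2.$$

The claim follows by induction, because $(4+\frac32)/\sqrt2<4$. □

Let $j_0=\lceil\log_2K\rceil$. Lemma 2 shows that $E_j\le\sqrt{F_j}\le5$ for all $j\ge j_0$.

The next lemma is a standard consequence of Skorokhod embedding.

**Lemma 3.** *Let $Y$ be a sum of independent centered variables whose variances sum to $a$ and whose fourth moments sum to $\varphi$. Then $W_2(Y,\mathcal N(0,a))^2\le2\sqrt\varphi$.*

*Proof.* Let $\mathsf B$ be a Brownian motion. For a centered variable $\xi$ with finite fourth moment, there is a stopping time $\tau_\xi$ such that $\mathsf B_{\tau_\xi}$ has the law of $\xi$, $\mathbb E\tau_\xi=\mathbb E\xi^2$ and $\mathbb E\tau_\xi^2\le4\mathbb E\xi^4$ [Billingsley, 1995, Theorem 37.6].

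Embed the summands one after another. The resulting stopping time $\tau$ is a sum of independent times. It has mean $a$ and variance at most $4\varphi$, and $\mathsf B_\tau$ has the law of $Y$. Hence $\mathbb E(\mathsf B_\tau-\mathsf B_a)^2=\mathbb E|\tau-a|\le2\sqrt\varphi$. □

**Lemma 4.** *Consider a site of height $j\ge h$. Let $a$ and $\nu$ be the averages of $e$ and $\mu$ over its $2^h$ descendants of height $j-h$. Then*

$$g\le8(a-e)+4\sqrt{2^{-h}\nu}.\tag{6}$$

*Moreover, for $j\ge j_0+h$,*

$$G_j\le8(E_{j-h}-E_j)+40\cdot2^{-h/4}.\tag{7}$$

*Proof.* Let $Y=2^{-j/2}\sum_wz_w$, where $w$ ranges over these descendants. Its variance is $a$, and the fourth moments of its summands add up to $\varphi=2^{-h}\nu$. We pass from $2^{-j/2}z_u$ to $Y$, then to $\mathcal N(0,a)$, and then to $\mathcal N(0,e)$. Lemmas 1(b) and 3 give

$$\sqrt g\le\sqrt{a-e}+(2\sqrt\varphi)^{1/2}+(\sqrt a-\sqrt e)\le2\sqrt{a-e}+(2\sqrt\varphi)^{1/2},$$

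which implies (6).

Induction on $h$ in (5) gives $\mu\le3a^2+\varphi$. Put $\varepsilon=2^{-h/4}$. If $\sqrt\varphi\le\varepsilon a$, then (6) gives $g\le8(a-e)+4\varepsilon a$. Otherwise $\mu\le4\varphi/\varepsilon^2=4\varepsilon^2\nu$, and the independent coupling gives

$$g\le2e\le2\sqrt{\beta\mu}\le4\varepsilon\sqrt{\beta\nu}.$$

Summing over both kinds of sites, we get $G_j\le8(E_{j-h}-E_j)+4\varepsilon(E_{j-h}+\sqrt{F_{j-h}})$. This proves (7). □

**Lemma 5.** *Every site satisfies $eq^3\le2g$. Consequently, for $j\ge j_0$,*

$$E_j-1\le\langle eq\rangle_j\le(50G_j)^{1/3}.\tag{8}$$

*Proof.* The density of $|Z|$ is at most $\sqrt{2/\pi}$. Hence any event $A$ of probability at least $q$ satisfies

$$\mathbb E[Z^2;A]\ge\int_0^q\frac\pi2t^2\,dt\ge\frac{q^3}2.$$

Apply this to $A=\{z_u=0\}$ in any coupling of $2^{-j/2}z_u$ with $\sqrt eZ$. This gives $g\ge eq^3/2$.

Next, $E_j=\langle e\beta\rangle_j+\langle eq\rangle_j\le1+\langle eq\rangle_j$. Hölder's inequality gives $\langle eq\rangle_j\le E_j^{2/3}(2G_j)^{1/3}$, and $E_j\le5$. □

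To obtain the exact constant, we need a finer estimate near zero. It uses the independence of the two children.

**Lemma 6.** *Let $\psi_\theta(y)=(1-y^2/\theta^2)_+$ with $0<\theta\le1$. Let $U$ and $V$ be independent and within $W_2$-distance $\sqrt\omega$ of $\mathcal N(0,s_1)$ and $\mathcal N(0,s_2)$ respectively, where $s_1,s_2\ge1/4$. Then*

$$\Big|\mathbb E\psi_\theta(U+V)-\frac{\kappa\theta}{\sqrt{s_1+s_2}}\Big|\le C\Big(\theta^3+\omega^{1/2}+\frac{\omega^{5/6}}\theta\Big).$$

*Proof.* Take optimal couplings $(U,U^*)$ and $(V,V^*)$ with the two Gaussian laws, independent of each other. Chebyshev's inequality gives $\Pr(|V-V^*|>\omega^{1/3})\le\omega^{1/3}$. Since $V^*$ has bounded density, $V$ falls in any given interval of length $2\theta$ with probability at most $C(\theta+\omega^{1/3})$.

The function $\psi_\theta$ is $(2/\theta)$-Lipschitz and vanishes outside $[-\theta,\theta]$. Thus, for all real $t$ and $t^*$,

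$$|\mathbb E\psi_\theta(t+V)-\mathbb E\psi_\theta(t^*+V)|\le C|t-t^*|\,(1+\omega^{1/3}/\theta).$$

Replacing $U$ by $U^*$ therefore changes the expectation by at most $C(\omega^{1/2}+\omega^{5/6}/\theta)$. By the same argument, with the bounded density of $U^*$, then replacing $V$ by $V^*$ changes it by at most $C\omega^{1/2}$.

On $[-\theta,\theta]$, the density of $U^*+V^*$ is $(1+O(\theta^2))/\sqrt{2\pi(s_1+s_2)}$. Finally, $\int\psi_\theta=4\theta/3$ and $\kappa=4/(3\sqrt{2\pi})$. □

**Theorem 1.** *Let $P=2^D$, let Assumption A hold, and suppose that $n=D-\lceil\log_2K\rceil\ge1$. Then every merge rule on the complete binary tree satisfies*

$$\Gamma\le1+\frac{\kappa}{\sqrt n}+Cn^{-3/5}.\tag{9}$$

*Proof.* We prove the bound for $E_D$. Since $E_D\le5$, we may assume that $n$ exceeds any absolute constant. Put $r_j=E_j-1$. Since $\kappa>1/2$, we may also assume that $r_D\ge n^{-1/2}/2$. Then $n^{-1/2}/2\le r_j\le4$ for all $j\ge j_0$.

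*Step 1: the upper levels are nearly Gaussian.* Let $h=\lceil8\log_2n\rceil$. For $j\ge j_0+h$, inequalities (7) and (8) give

$$r_j^3\le400(r_{j-h}-r_j)+2000n^{-2}.$$

The last term is at most $r_j^3/2$ for large $n$. Thus $r_{j-h}\ge r_j(1+r_j^2/800)$, and so

$$r_j^{-2}-r_{j-h}^{-2}\ge\frac1{800+r_j^2}\ge\frac1{816}.$$

Set $j_1=j_0+h\lceil n^{7/8}\rceil$ and $N=D-j_1=n-O(n^{7/8}\log n)$. Iterating the last inequality gives

$$r_{j_1}\le r_{j_1-h}\le Cn^{-7/16}.\tag{10}$$

Summing (7) over the upper levels and telescoping, we obtain

$$\frac1N\sum_{j=j_1}^DG_j\le\frac{8h\,r_{j_1-h}}N+Cn^{-2}\le Cn^{-7/5}.\tag{11}$$

*Step 2: accounting for lost energy.* Let $\delta=n^{-1/6}\le1/4$. Call a site *full* if $e>1-\delta$, and *thin* otherwise. Define

$$M_j=\langle\min(e,1-\delta)\rangle_j,\qquad H_j=\langle(e-1+\delta)_+\rangle_j,\qquad L_j=\langle(\bar e-e)\mathbf 1_{\rm full}\rangle_j.$$

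Let $L=\sum_{j=j_1+1}^DL_j$. We have $E_j=M_j+H_j$ and $E_j\le E_{j-1}-L_j$. At every site,

$$(e-1+\delta)_+\le(\bar e-1+\delta)_+-(\bar e-e)\mathbf 1_{\rm full},$$

so convexity gives $H_j\le H_{j-1}-L_j$. Also $H_{j_1}\le\delta E_{j_1}$, because $(e-1+\delta)_+\le\delta e$ on $[0,1]$. Use the recursion for $H$ up to height $j$ and the recursion for $E$ above it. For every $j_1<j\le D$, this yields

$$E_D\le M_j+\delta(1+r_{j_1})-L.\tag{12}$$

Since $\beta+q=1$ and $\langle\beta\rangle_j\le1$, we also have

$$M_j\le1-\delta+\langle eq\mathbf 1_{\rm thin}\rangle_j+\langle q\mathbf 1_{\rm full}\rangle_j.\tag{13}$$

*Step 3: thin sites.* We have

$$1\le E_j=\langle e\beta\rangle_j+\langle eq\rangle_j\le1-\delta\langle\beta\mathbf 1_{\rm thin}\rangle_j+\langle eq\rangle_j.$$

Hence $\langle e\mathbf 1_{\rm thin}\rangle_j\le\langle\beta\mathbf 1_{\rm thin}\rangle_j+\langle eq\rangle_j\le2\langle eq\rangle_j/\delta$. Hölder's inequality and Lemma 5 give

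$$\langle eq\mathbf 1_{\rm thin}\rangle_j\le\langle e\mathbf 1_{\rm thin}\rangle_j^{2/3}(2G_j)^{1/3}\le C\delta^{-2/3}G_j^{5/9}.\tag{14}$$

*Step 4: full sites.* Let $\theta=N^{-1/2}$ and $\eta=2^{-j/2}y_u$. The pointwise inequality $1-b_u\le\psi_\theta(\eta)+(1-b_u)\eta^2/\theta^2$ gives

$$q\le\mathbb E\psi_\theta(\eta)+N(\bar e-e).$$

At a full site $\bar e\ge3/4$, so $e',e''\ge1/2$. Lemma 6 applies with $s_1=e'/2$, $s_2=e''/2$ and $\omega=(g'+g'')/2$. Here $s_1+s_2=\bar e>1-\delta$ and $\langle\omega\rangle_j=G_{j-1}$.

By (10), $\langle\mathbf 1_{\rm full}\rangle_j\le E_j/(1-\delta)\le1+C\delta$. Summing over the full sites and using Hölder's inequality, we get

$$\langle q\mathbf 1_{\rm full}\rangle_j\le\kappa\theta+NL_j+C\big(\delta\theta+\theta^3+G_{j-1}^{1/2}+G_{j-1}^{5/6}/\theta\big).\tag{15}$$

*Step 5: averaging over levels.* Substitute (13)–(15) into (12), and average over the $N$ values of $j$. The average of $NL_j$ is $L$, which cancels the term $-L$ in (12). By Jensen's inequality and (11), the averages of $G_{j-1}^{1/2}$, $G_{j-1}^{5/6}/\theta$ and $\delta^{-2/3}G_j^{5/9}$ are all $O(n^{-2/3})$. The same holds for $\delta\theta+\theta^3$. Therefore

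$$E_D\le1+\kappa\theta+\delta r_{j_1}+O(n^{-2/3}).$$

Finally, $\theta=n^{-1/2}+O(n^{-5/8}\log n)$ and $\delta r_{j_1}=O(n^{-29/48})$. Both errors are $O(n^{-3/5})$. □

**Theorem 2.** *Let the inputs be Gaussian, let $P=2^D$ with $D$ larger than an absolute constant, and let $D^3\le k\le d/2$. Then Algorithm 1, with $\theta=D^{-1/2}$ and the pool size in (17) below, satisfies*

$$\Gamma\ge1+\frac\kappa{\sqrt D}-CD^{-3/5}.$$

*Proof.* First omit the final $\mathrm{TopK}$ step. This is a selection rule with budget $d$, and the pool coordinates evolve independently with a common law. For one of them, let $\eta_j=2^{-j/2}y_u$ at height $j$, and put

$$q_j=\Pr(|\eta_j|\le\theta),\qquad\ell_j=\mathbb E[\eta_j^2;|\eta_j|\le\theta].$$

The energy at height $j$ is $e_j=1-\sum_{l\le j}\ell_l$. By (5), $\mu\le3$ at every height. With $\lambda=D^{-1/10}$, we claim that, uniformly in $j$,

$$q_j=\tfrac32\kappa\theta\,(1+O(\lambda)),\qquad\ell_j=\tfrac12\kappa\theta^3(1+O(\lambda)).\tag{16}$$

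We use induction, assuming only that $\ell_l\le\theta^3$ for all $l<j$. For $j\ge1$ this gives $e_{j-1}\ge1-\theta$. Let $h=\lceil3\log_2D\rceil$, and consider $g$ at height $j-1$.

- If $j-1\ge h$, then (6) gives $g\le8h\theta^3+4\sqrt3\,\theta^3$.
- If $j-1<h$, we compare with the exact Gaussian sum using Lemma 1(b). This gives $g\le4(1-e_{j-1})\le4h\theta^3$.

Lemma 6 with $\omega=O(\theta^3\log D)$ now shows that, for $t\in[\theta/2,2\theta]$,

$$\mathbb E\psi_t(\eta_j)=\kappa t\,\big(1+O(\theta^{1/2}\log D)\big)=\kappa t\,(1+O(\lambda^2)).$$

For $j=0$, the same estimate holds because $\eta_0$ is standard Gaussian.

Thus $\Psi(s)=\mathbb E(s-\eta_j^2)_+$ equals $\kappa s^{3/2}(1+O(\lambda^2))$ on $[\theta^2/4,4\theta^2]$. This function is convex, and its right derivative at $\theta^2$ is $q_j$. Bounding the derivative by the difference quotients between $\theta^2$ and $(1\pm\lambda)\theta^2$ proves the first part of (16). The second part follows from $\ell_j=\theta^2q_j-\Psi(\theta^2)$. The constants do not depend on $j$, so $\ell_j\le\theta^3$ for large $D$. This completes the induction.

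Choose the pool size

$$R=\Big\lfloor\frac{k-\sqrt{2kD}}{1-\min_jq_j}\Big\rfloor\le2k\le d.\tag{17}$$

The number of entries kept at a node is binomial with $R$ trials and mean at most $k-\sqrt{2kD}$. By Hoeffding's inequality, it exceeds $k$ with probability at most $e^{-2D}$. Hence, outside an event of probability $2^{D+1}e^{-2D}\le2e^{-D}$, restoring the $\mathrm{TopK}$ step changes no message.

The output $\tilde m$ without that step satisfies $\mathbb E\|\tilde m\|^2=RPe_D$ and $\mathbb E\|\tilde m\|^4\le3R^2P^2$. Lemma 1(c) and the Cauchy–Schwarz inequality give

$$\Gamma=\frac{\mathbb E\|m\|^2}{kP}\ge\frac Rk\big(e_D-3e^{-D/2}\big).$$

By (16) and $k\ge D^3$, we have $R/k=1+\frac32\kappa\theta+O(\theta\lambda)$ and $e_D=1-\frac12\kappa\theta+O(\theta\lambda)$. Since $\theta\lambda=D^{-3/5}$, the result follows. □

**Corollary 1.** *For Gaussian inputs with $P=2^D$, $2\le c\le P$ and $k\ge D^3$, the supremum of the gain over all merge rules on the complete binary tree is*

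$$1+\frac\kappa{\sqrt{\log_2P}}+O\big((\log P)^{-3/5}\big).$$

*Proof.* By (3), $n=D-O(\log D)$, so Theorems 1 and 2 give the claim for large $D$. For bounded $D$, use Lemma 2 and the gain of random-$k$. □

### 4.3 Discussion

**The convergence bound.** Lemma 1 of [Shi *et al.*, 2019b] uses the contraction factor $1-1/c$ at every iteration. A factor $1-\Gamma/c$ would replace $c$ by $c/\Gamma$ in their rate. At the first iteration of (1), the residuals are zero. If $v_0$ is stationary and the gradient noise is isotropic Gaussian, the operator then receives Gaussian inputs up to scale. By Fatou's lemma applied to the input densities, the lower bound on the error persists in the limit of a small non-zero gradient at $v_0$.

In the range of Corollary 1, a contraction factor valid for all problems and all iterations must therefore have $\Gamma\le1+O(1/\sqrt{\log P})$. A better factor for any merge rule can reduce their $c^3/T$ term by at most a factor $1+O(1/\sqrt{\log P})$. This does not preclude sharper use of a given factor, as in [Stich and Karimireddy, 2020]. It also does not cover later iterations, where the residuals of different workers are dependent.

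**The gTop-$k$ operator.** On Gaussian inputs, gTop-$k$ treats the coordinates symmetrically, so $\beta\le1/c$ at every site. Hence $e'e''\le(\mu'+\mu'')/(2c)$, and (5) gives

$$\Gamma\le\sqrt K\Big(\frac12+\frac3{2c}\Big)^{D/2}.$$

For fixed $c>3$, this tends to zero as $P$ grows. Minimizing the error of each merge is thus far from optimal for the whole tree. This is compatible with the four-worker measurements of [Shi *et al.*, 2019b].

**Unequal variances.** Suppose that coordinate $i$ has variance $\sigma_i^2>0$ at every worker, and that the rescaled inputs satisfy the conditions of Theorem 1. Rescaling coordinates preserves (R1) and (R2). By the proof of Lemma 1, a rule reduces the squared error by at most $P\sum_i\sigma_i^2e_i$, where $e_i\le1$ are the rescaled root energies. The proof of Theorem 1 bounds $\sum_ie_i/k$ by the right-hand side of (9). No rule therefore beats the fixed set of the $k$ largest variances by more than that factor.

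**A guarantee for every input.** The comparison with random-$k$ can also be required for each deterministic input. This leaves the workers no freedom to prefer large entries.

**Proposition 1.** *Consider a merge rule on any tree with $P\ge2$. Suppose that $\mathbb E\|S-m\|^2\le(1-k/d)\|S\|^2$ for every deterministic input, where the expectation is over the seed. Then a worker whose vector has no zero entry sends each coordinate with probability exactly $k/d$. Consequently, $\Gamma=1$ for all inputs that satisfy Assumption A and almost surely have no zero entry.*

*Proof.* Give worker $p$ a vector $x$ with no zero entry, give another worker $-x$, and give the others zero. Then $S=0$, so $m=0$ for almost every seed.

Now change the sign of $x_i$ at worker $p$ only, so that $S\ne0$. For the seeds with $\Phi_p(x)_i=0$, condition (R2) shows that no message changes. For these seeds the output is still zero and the error is $\|S\|^2$. They must therefore have probability at most $1-k/d$.

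Each coordinate is thus sent with probability at least $k/d$, and (R1) forces equality. For random inputs, it follows that $\sum_i\mathbb Ez_{p,i}^2=k$ at every leaf. Lemma 1 gives $\Gamma\le1$, and the hypothesis gives $\Gamma\ge1$. □

## 5 Other Topologies

Two other trees are common. A *chain* merges the workers one at a time, as in [Mukherjee *et al.*, 2024]. A *star* joins all workers directly to the root, as in the operator $\mathrm{TopK}(\sum_p\mathrm{TopK}(x^p))$ of [Li and Hoefler, 2022].

**Proposition 2.** *For Gaussian inputs, every merge rule on the chain satisfies*

$$\Gamma\le\Big(1+\sqrt{2\ln(cP)/P}\Big)^2.$$

*Proof.* Fix a coordinate. Along the chain, $z_t=b_t(z_{t-1}+\xi_t)$ with $z_0=b_0=0$. Here $\xi_t$ is symmetric, is independent of the first $t-1$ inputs, and satisfies $|\xi_t|\le|x_i^t|$.

Let $a=\sqrt{2\ln(cP)}$ and $\chi(z)=(|z|-a)_+^2$. Since $\chi'$ is 2-Lipschitz, $\mathbb E\chi(z+\xi_t)\le\chi(z)+1$ for every $z$. At $z=0$ we have the better bound $\mathbb E\chi(\xi_t)\le\mathbb E\chi(Z)\le e^{-a^2/2}=1/(cP)$. Hence

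$$\mathbb E\chi(z_t)\le\mathbb E\chi(z_{t-1})+\mathbb Eb_{t-1}+\frac1{cP}.$$

Summing over $t$ and over coordinates gives $\sum_i\mathbb E\chi(z_{P,i})\le k(P-1)+k=kP$. Since $|z_P|\le\sqrt{\chi(z_P)}+ab_P$, Minkowski's inequality gives

$$\Big(\sum_i\mathbb Ez_{P,i}^2\Big)^{1/2}\le\sqrt{kP}+a\sqrt k.$$

Lemma 1(c) completes the proof. □

For the star, let $\rho(\beta)=\mathbb E[Z^2;|Z|>t_\beta]$, where $\Pr(|Z|>t_\beta)=\beta$. This is the largest value of $\mathbb E[Z^2;A]$ over events of probability $\beta$, and it is concave in $\beta$. Define

$$\Gamma_\star=\max_{0<\beta\le1}\frac{\rho(\beta)^2}\beta,$$

and let $\beta_\star$ be a maximizer. Numerically, $\Gamma_\star\approx2.11$ and $\beta_\star\approx0.21$.

**Proposition 3.** *For Gaussian inputs, every merge rule on the star satisfies $\Gamma\le\Gamma_\star+7\sqrt K\,P^{-1/8}$. If $c\ge1/\beta_\star$, $P\to\infty$ and $k/\log P\to\infty$, then some selection rule has gain at least $\Gamma_\star-o(1)$.*

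*Proof.* Fix a coordinate. Let $\beta_0$ be its average probability of being sent by a leaf, and let $\beta_1$ be its probability of being sent by the root. Let $Y=P^{-1/2}\sum_pz_p$, with $a$ and $\varphi$ as in Lemma 3, and let $e=\mathbb E[b_{\rm root}Y^2]$. Concavity gives $a\le\rho(\beta_0)$. Put $\varepsilon=P^{-1/4}$.

If $\sqrt\varphi\le\varepsilon a$, then Lemma 3 gives $\sqrt e\le\sqrt{a\rho(\beta_1)}+\sqrt{2\varepsilon a}$. Hence

$$e\le\rho(\beta_0)\rho(\beta_1)+5\sqrt\varepsilon\,a\le\Gamma_\star\sqrt{\beta_0\beta_1}+5\sqrt\varepsilon\,a.$$

Otherwise $\mathbb EY^4\le3a^2+\varphi\le4\varphi/\varepsilon^2$, so $e\le2\sqrt{\beta_1\varphi}/\varepsilon$.

Summed over coordinates, each of $\beta_0$ and $\beta_1$ is at most $k$, while $a$ is at most $k\sqrt K$ and $\varphi$ is at most $kK/P$. The Cauchy–Schwarz inequality and Lemma 1(c) give the upper bound.

For the construction, fix $0<\zeta<1$ and use a pool of $\lfloor(1-\zeta)k/\beta_\star\rfloor$ coordinates. Apply the threshold $t_{\beta_\star}$ at the leaves and $t_{\beta_\star}\sqrt{P\rho(\beta_\star)}$ at the root. By the central limit theorem and the bound $\mathbb EY^4\le3$, each pool coordinate has $\beta_1\to\beta_\star$ and $e\to\rho(\beta_\star)^2$.

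Some node exceeds the budget with probability at most $(P+1)e^{-\Omega(\zeta^2k)}=o(1)$. As in Theorem 2, enforcing the budget with $\mathrm{TopK}$ costs $o(1)$ in the gain. The gain is therefore at least $(1-\zeta)\Gamma_\star-o(1)$, and we let $\zeta\to0$ slowly. □

A star thus keeps a constant advantage over random-$k$ as $P$ grows. The loss of that advantage on the binary tree comes from enforcing the budget at every level.

## 6 Conclusion

The analysis of gTop-$k$ takes random-$k$ as its benchmark. We have shown that, for independent Gaussian inputs on a deep binary tree, this benchmark is asymptotically the best that any one-pass sparse rule commuting with sign changes can achieve. In the range of Corollary 1, the remaining advantage is $\sqrt{8/(9\pi\log_2P)}$ to leading order, and pooled thresholding attains it. The sharp result is asymptotic, and we have not optimized the constant in its error term. The best contraction for the dependent residuals that arise after many iterations remains open.
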